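# A Two-by-Two Table Proof of Proximal Double Robustness under Confounded Outcome-Dependent Sampling

Claude

*Autonomous unpublished manuscript*

## Summary

When a latent factor affects treatment, outcome and inclusion in a study, an observed odds ratio is subject to both confounding and selection bias. Li et al. (2022b) showed that two proxies of the factor yield a closed-form expression for the conditional odds ratio, valid when either of two confounding bridge functions is correct. Their proof draws on five preliminary results and then treats the two bridge functions separately. We prove the same theorem, under the same assumptions, by averaging over the four cells of the treatment-by-outcome table in one latent stratum. The average has three terms, and either bridge equation makes two of them cancel. No preliminary result is needed. Both singly robust formulas and the moment conditions for the bridge functions follow from this calculation. Under explicit regularity conditions, so do consistency and asymptotic normality of the three associated estimators.

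*Some key words:* confounding bridge function; double robustness; odds ratio; proximal causal inference; selection bias.

## 1. Introduction

Case-control and test-negative studies enrol subjects according to their outcomes. They are usually analysed through the odds ratio, which is unchanged by many such sampling mechanisms (Cornfield, 1951; Didelez et al., 2010). If every confounder is measured, a conditional odds ratio can be estimated from a correct model for either the baseline odds of the outcome or the law of treatment among controls (Chen, 2007; Tchetgen Tchetgen et al., 2010). Tchetgen Tchetgen (2013) gave an estimator of this kind in closed form.

Proximal causal inference replaces measurement of a confounder by measurement of two proxies (Miao et al., 2018a). An outcome confounding bridge function takes the place of the outcome regression (Miao et al., 2018b), and a treatment confounding bridge function takes the place of the inverse propensity score. Cui et al. (2020) combined the two into a doubly robust formula for the average treatment effect under random sampling. Kallus et al. (2021) studied such formulas without requiring unique bridge functions.

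Li et al. (2022a) used a treatment bridge function to identify the odds ratio when selection depends on both the outcome and the latent confounder. Li et al. (2022b) added an outcome bridge function on the odds scale. Their main result, Theorem 5, is a doubly robust expression for the odds ratio, and their Theorem 7 is its large sample counterpart. The only proof we know is the original one. It represents the odds ratio by latent functionals, identifies these once with each bridge function, converts each bridge equation into an integral equation for the observed data, and finishes with two further calculations.

In this paper, we replace that argument by a single conditional expectation. Within a latent stratum, the law of one proxy depends only on the row of the treatment-by-outcome table, the law of the other depends only on the column, and the two are independent in each cell. The product of the two bridge functions can therefore be averaged directly. This product is the term for which the original proof needs the integral equations.

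The formula, the estimators and the identifying assumptions are those of Li et al. (2022a,b), who also condition on the latent stratum to prove their singly robust formulas. The cancellation we use is the familiar one of augmented inverse probability weighting (Robins et al., 1994). The closest argument for odds ratios is that of Tan (2019, Proposition 2), who proves double robustness in one conditioning step when all confounders are observed. The idea of recovering moment conditions by perturbing a doubly robust function appears in Ghassami et al. (2021) and is used for kernel learning in Section S7 of Li et al. (2022b). Our contribution is the shorter proof. All proofs are in Section S1 of the Supplementary Material.

## 2. Identification and estimation within latent strata

### 2.1. Notation and setup

Let $A$, $Y$ and $S$ be binary indicators of treatment, outcome and selection, with $P(S=1)>0$. Let $X$ denote measured covariates, $U$ latent factors, $Z$ a treatment proxy and $W$ an outcome proxy, all with values in standard Borel spaces. We write $V=(U,X)$ and call a value of $V$ a stratum. The data are $n$ independent draws of $O=(A,Y,Z,W,X)$ from its law given $S=1$. Expectation given $S=1$ is written $E_s$, and integrability refers to this law. Equalities between random variables hold almost surely.

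The parameter of interest is $\beta_0$ in the following model.

**Model 1 (Homogeneous odds ratio).** For a real-valued function $\eta$,
$$\operatorname{logit}P(Y=1\mid A,V)=\beta_0A+\eta(V).$$

**Assumption 1 (Selection).** For a function $\xi$ with values in $(0,\infty)$,
$$\frac{P(S=1\mid Y=1,A=a,V)}{P(S=1\mid Y=0,A=a,V)}=\xi(V),\qquad a=0,1.$$

**Assumption 2 (Proxies).**
$$\text{(a) } W\perp\!\!\!\perp A\mid V,Y,S;\qquad \text{(b) } Z\perp\!\!\!\perp (Y,W,S)\mid A,V.$$

As in Section 2.1 of Li et al. (2022b), we take $0<P(A=1\mid V)<1$, which is needed for the probabilities in Assumption 1 to be defined. In the selected population, each stratum then has a two-by-two table, with rows indexed by $A$ and columns by $Y$, whose cell probabilities
$$p_{ay}=P(A=a,Y=y\mid V,S=1)$$
are all positive. We put $p_{+0}=p_{00}+p_{10}$.

### 2.2. The confounding bridge functions in Li et al. (2022b)

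For measurable real functions $q$ and $h$, write $q_a=q(a,Z,X)$ and $h_a=h(a,W,X)$. When they exist, denote their means in the cell $(a,0)$ by
$$\bar q_a=E_s(q_a\mid A=a,Y=0,V),\qquad \bar h_a=E_s(h_a\mid A=a,Y=0,V).$$
The function $q$ is a *treatment confounding bridge function* if
$$\bar q_a=p_{+0}/p_{a0},\qquad a=0,1,\tag{1}$$
and $h$ is an *outcome confounding bridge function* if
$$\bar h_a=p_{a1}/p_{a0},\qquad a=0,1.\tag{2}$$
The right side of (1) is $1/P(A=a\mid V,Y=0,S=1)$, and that of (2) is the odds of $Y=1$ given $(A=a,V,S=1)$. These are therefore Equations (1) and (5) of Li et al. (2022b), respectively.

### 2.3. The doubly robust expression for $\beta_0$

For $a=0,1$, define
$$D_a(q,h)=I(A=a)\,q_a\{Y-(1-Y)h_a\}+(1-Y)h_a.\tag{3}$$

**Theorem 1 (Double robustness; Li et al. (2022b) Theorem 5).** *Suppose Model 1 and Assumptions 1 and 2 hold. Let $c$, $q$ and $h$ be measurable real functions for which*
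$$\theta_a=E_s\{c(X)D_a(q,h)\},\qquad a=0,1,$$
*are finite and nonzero. If $q$ satisfies (1) or $h$ satisfies (2), then*
$$\beta_0=\log(\theta_1/\theta_0).$$

Only one of the two bridge equations need have a solution, and that solution need not be unique. The only moment requirement is that the expectations in the formula exist. The choices $h=0$ and $q=0$ give the singly robust formulas in Theorems 2 and 4 of Li et al. (2022b).

### 2.4. Estimation and large sample inference

If one argument of $D_a$ is a bridge function, changing the other leaves the mean of $D_a$ unchanged. This supplies the equations used to fit the bridge functions. For integrable, possibly vector-valued, functions $\kappa_1(A,W,X)$ and $\kappa_2(A,Z,X)$, let
$$
\begin{aligned}
m_1(q)&=(1-Y)\{\kappa_1(A,W,X)q(A,Z,X)-\kappa_1(1,W,X)-\kappa_1(0,W,X)\},\\
m_2(h)&=\kappa_2(A,Z,X)\{(1-Y)h(A,W,X)-Y\}.
\end{aligned}
$$

**Theorem 2 (Moment conditions; cf. Li et al. (2022b) Theorem 6).** *In the setting of Section 2.1, Equation (1) implies $E_s\{m_1(q)\}=0$ and Equation (2) implies $E_s\{m_2(h)\}=0$, provided the variable being averaged is integrable.*

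For integrable bridge functions, letting $\kappa_1$ and $\kappa_2$ range over bounded functions gives
$$E_s\{I(A=a)q_a\mid W,X,Y=0\}=1,\qquad E_s\{(1-Y)h(A,W,X)-Y\mid A,Z,X\}=0.$$
These are the observed-data integral equations in Theorems 1 and 3 of Li et al. (2022b), with denominators cleared. They are inputs to the original proof and consequences of ours.

Now take working models $q(\cdot\,;\tau)$ and $h(\cdot\,;\psi)$, with $\kappa_1$ and $\kappa_2$ of the same dimensions as $\tau$ and $\psi$. A working model is *correct* if one of its members satisfies the corresponding bridge equation. Writing $\mathbb P_n$ for the sample average, obtain $\hat q$ and $\hat h$ by solving $\mathbb P_n m_1=0$ and $\mathbb P_n m_2=0$ within these models. The proximal doubly robust (PDR) estimator is
$$\hat\beta=\log\frac{\mathbb P_n\{c(X)D_1(\hat q,\hat h)\}}{\mathbb P_n\{c(X)D_0(\hat q,\hat h)\}}.$$
The proximal inverse probability weighted (PIPW) estimator puts $0$ in place of $\hat h$, and the proximal outcome regression (POR) estimator puts $0$ in place of $\hat q$.

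To treat the three together, let $\gamma$ stand for the parameters the estimator uses: $\tau$, $\psi$ or both. Let $m(\gamma)$ collect the corresponding estimating functions, and let $d_a(\gamma)$ be the corresponding value of $c(X)D_a$. Li et al. (2022b) appeal to standard estimating equation theory without listing its conditions. We use the following ones.

**Assumption 3 (Regularity).**

(a) Each working model has a compact parameter set, and $\tau$ and $\psi$ vary independently. The function $m$ is continuous in $\gamma$ and bounded in norm by an integrable function of $O$.

(b) The equation $E_s\{m(\gamma)\}=0$ has exactly one root $\gamma^*$, which is an interior point.

(c) On a closed ball about $\gamma^*$, the functions $m$, $d_0$ and $d_1$ are continuously differentiable, with derivatives bounded by an integrable function of $O$. At $\gamma^*$ they have finite variances, the matrix $J=E_s(\partial m/\partial\gamma^T)$ is nonsingular, and $\theta_a=E_s\{d_a(\gamma^*)\}\ne0$ for $a=0,1$.

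**Theorem 3 (Large sample behaviour; Li et al. (2022b) Theorem 7).** *Suppose Model 1 and Assumptions 1–3 hold. Then $\mathbb P_nm(\gamma)=0$ has a solution with probability tending to one. For any measurable choice of solution, $\hat\beta$ is consistent for $\beta_0$ and $n^{1/2}(\hat\beta-\beta_0)$ has a centred normal limit in each of the following cases:*

*(a) $\hat\beta$ is the PIPW estimator and the model for $q$ is correct;*

*(b) $\hat\beta$ is the POR estimator and the model for $h$ is correct;*

*(c) $\hat\beta$ is the PDR estimator and at least one of the two models is correct.*

The original statement has completeness conditions, which its proof uses only to assert that the population estimating equation has a unique root. Completeness does not imply this for a fixed choice of $\kappa_1$ or $\kappa_2$, and the conclusion can then fail, as Section S2 shows. We therefore state uniqueness in Assumption 3(b) and omit completeness. Theorem 1 is not affected by this point.

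## 3. Extensions

The proof of Theorem 1 uses Model 1 only in its last step, and it works one stratum at a time. If $\beta_0$ is replaced by a function $\beta_0(X)$, the same proof gives
$$E_s\big[c(X)\{e^{-\beta_0(X)}D_1(q,h)-D_0(q,h)\}\big]=0$$
under (1) or (2), provided both terms are integrable. This is the doubly robust equation for effect modification in Section S11 of Li et al. (2022b).

The calculation also gives the error when neither function is a bridge function. For any $q$ and $h$ with finite $\bar q_a$ and $\bar h_a$, Equation (S1) below rearranges to
$$E_s\{D_a(q,h)\mid V\}-\frac{p_{+0}\,p_{a1}}{p_{a0}}=-p_{a0}\Big(\bar q_a-\frac{p_{+0}}{p_{a0}}\Big)\Big(\bar h_a-\frac{p_{a1}}{p_{a0}}\Big).$$
This is a stratum-level form of the mixed bias property of Rotnitzky et al. (2021). It holds even if neither bridge equation has a solution.

---

# Supplementary Material

## S1. Proofs of theorems

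### S1.1. Proof of Theorem 1

Condition on $S=1$ and on a stratum with $c(X)\neq0$. By (3), $D_a=D_a(q,h)$ takes the following values.

| | $Y=0$ | $Y=1$ |
|---|:---:|:---:|
| $A=a$ | $h_a-q_ah_a$ | $q_a$ |
| $A=1-a$ | $h_a$ | $0$ |

By Assumption 2(b), $Z$ has the same law in both cells of a row, so the entry $q_a$ has mean $\bar q_a$. By Assumption 2(a), $W$ has the same law in both cells of a column, so the entry $h_a$ has mean $\bar h_a$. Both means are finite in almost every such stratum, because $c(X)D_a$ is integrable and every cell has positive probability. By Assumption 2(b) again, $Z$ and $W$ are independent within a cell, so the top left entry has mean $\bar h_a-\bar q_a\bar h_a$. Averaging over the cells,
$$E_s(D_a\mid V)=p_{a1}\bar q_a-p_{a0}\bar q_a\bar h_a+p_{+0}\bar h_a.\tag{S1}$$
Under (1) the last two terms cancel, and under (2) the first two cancel. In either case what remains is
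$$E_s(D_a\mid V)=p_{+0}\,p_{a1}/p_{a0}.\tag{S2}$$
By Bayes' rule, Model 1 and Assumption 1, $p_{a1}/p_{a0}=\xi(V)e^{\beta_0a+\eta(V)}$. Hence $E_s(D_1\mid V)=e^{\beta_0}E_s(D_0\mid V)$. Multiplying by $c(X)$ and averaging over strata gives $\theta_1=e^{\beta_0}\theta_0$. $\square$

### S1.2. Proof of Theorem 2

By (3), coordinate by coordinate,
$$m_1(q)=\sum_{a=0}^1\{D_a(q,0)-D_a(q,\kappa_1)\},\qquad m_2(h)=\sum_{a=0}^1\{D_a(0,h)-D_a(\kappa_2,h)\}.$$
The derivation of (S2) applies whenever one argument of $D_a$ is a bridge function and the other has a finite mean in the cell $(a,0)$. The functions $0$, $\kappa_1$ and $\kappa_2$ have such means, since they are integrable. The right side of (S2) involves neither argument, so under the relevant bridge equation each difference has conditional mean zero given $V$. $\square$

### S1.3. Proof of Theorem 3

Suppose $q(\cdot\,;\tau_0)$ satisfies (1). By Theorem 2, $E_s(m_1)=0$ at $\tau_0$. Since $m_2$ does not involve $\tau$, replacing the component $\tau^*$ of $\gamma^*$ by $\tau_0$ gives a root of $E_s(m)$. Thus $\tau^*=\tau_0$ by Assumption 3(b). The same reasoning applies to a correct model for $h$. In all three cases, Theorem 1 applied at $\gamma^*$ now gives
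$$\log(\theta_1/\theta_0)=\beta_0.\tag{S3}$$

The rest is the usual linearization of an estimating equation. We use the uniform law of large numbers: if $f(O;\gamma)$ is continuous in $\gamma$ on a compact set and is bounded there by an integrable function of $O$, then $\sup_\gamma|\mathbb P_nf-E_sf|\to0$ almost surely (van der Vaart, 1998, Example 19.8).

Choose a closed ball about $\gamma^*$ on which $I-J^{-1}E_s(\partial m/\partial\gamma^T)$ has operator norm at most $1/4$. With probability tending to one, the map $\gamma\mapsto\gamma-J^{-1}\mathbb P_nm(\gamma)$ has derivative of norm at most $1/2$ on this ball and moves $\gamma^*$ by less than half the radius. It is then a contraction of the ball into itself, and its fixed point solves $\mathbb P_nm=0$.

By continuity, compactness and uniqueness of the root, $\|E_s(m)\|$ is bounded away from zero outside any neighbourhood of $\gamma^*$. The uniform law therefore shows that any sequence of solutions $\hat\gamma$ converges to $\gamma^*$ in probability.

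For $f=m$, $d_0$ or $d_1$, the mean value theorem in each coordinate and the uniform law for the derivatives give
$$\mathbb P_nf(\hat\gamma)=\mathbb P_nf(\gamma^*)+\big[E_s\{\partial f(\gamma^*)/\partial\gamma^T\}+o_p(1)\big](\hat\gamma-\gamma^*).$$
Taking $f=m$ yields $\hat\gamma-\gamma^*=-J^{-1}\mathbb P_nm(\gamma^*)+o_p(n^{-1/2})$. Taking $f=d_a$ then yields $\mathbb P_nd_a(\hat\gamma)=\theta_a+O_p(n^{-1/2})$. Put
$$g=\frac{d_1}{\theta_1}-\frac{d_0}{\theta_0},\qquad \varphi=g(\gamma^*)-E_s\Big\{\frac{\partial g(\gamma^*)}{\partial\gamma^T}\Big\}J^{-1}m(\gamma^*).$$
By (S3) and expansion of the logarithm at $1$,
$$\hat\beta-\beta_0=\log\frac{\mathbb P_nd_1(\hat\gamma)}{\theta_1}-\log\frac{\mathbb P_nd_0(\hat\gamma)}{\theta_0}=\mathbb P_ng(\hat\gamma)+o_p(n^{-1/2})=\mathbb P_n\varphi+o_p(n^{-1/2}).$$
The variable $\varphi$ has mean zero and finite variance, so $n^{1/2}(\hat\beta-\beta_0)$ converges in distribution to $N\{0,E_s(\varphi^2)\}$. In particular, $\hat\beta$ is consistent. $\square$

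## S2. Completeness and uniqueness of the root

Omit $X$, let $S=1$ always, let $A$, $Y$ and $U$ be independent Bernoulli$(1/2)$ variables, and put $Z=W=U$. Model 1 and Assumptions 1 and 2 hold with $\beta_0=0$, and $q=2$ and $h=1$ are bridge functions. The completeness conditions of Li et al. (2022b) require certain conditional expectation operators, acting on functions of $U$, $Z$ or $W$ and conditioning on a proxy, to be injective. They all hold here because $Z=W=U$.

Take $c=\kappa_2=1$ and the working model
$$h(a,w;\psi)=1+a\psi-2(1-a)\psi^2,\qquad |\psi|\le 2/3,$$
which is correct at $\psi=0$. Then $E_s(m_2)=\psi(1-2\psi)/4$ has the simple roots $0$ and $1/2$. At either root, every part of Assumption 3 other than uniqueness holds.

The sample equation is a quadratic whose coefficients converge to those of the population equation, so it has a root $\hat\psi\to1/2$. Along this root the POR estimator satisfies
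$$\hat\beta=\log\frac{1+\hat\psi}{1-2\hat\psi^2}\to\log3\neq\beta_0.$$
Completeness therefore cannot replace Assumption 3(b).
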